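# A Short Proof of the Estimation-Error Bound for Measure Consistency Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure consistency regularization (MCR) trains an imputation model so that the samples it completes resemble the fully observed samples in distribution. Wang and Shahrampour bounded its estimation error in neural net distance by a quantity in which both kinds of samples count. Their proof uses a mixture-compatibility assumption to show that the learned predictor also solves a second optimization problem, and then analyzes that problem through two nested error decompositions. We give a shorter proof that uses only the objective actually minimized. It consists of one identity between measures, the triangle inequality, and the observation that symmetrization bounds a partial sum as easily as a full sum. The argument recovers the theorem with all of its constants, raises the confidence level from $1-6\delta$ to $1-4\delta$, and shows that the mixture-compatibility assumption is unnecessary.

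**Index Terms:** Imputation, Measure Consistency Regularization, Neural Net Distance, Rademacher Complexity

## I. Introduction

In many datasets, some features are cheap to record and others are available for only a fraction of the samples. The learner then holds (i) a *fully* observed dataset $\mathbf D_l=\{(x_i,z_i)\}_{i=1}^n$ and (ii) a *partially* observed dataset $\mathbf D_u=\{x_i\}_{i=n+1}^{n+m}$, and looks for a function $f$ that predicts $z$ from $x$. Plain supervised training ignores $\mathbf D_u$. *Measure consistency regularization* (**MCR**) uses it by penalizing the discrepancy between $\mathbf D_l$ and the completion of $\mathbf D_u$ by $f$.

Wang and Shahrampour [1] named this principle and analyzed it for the *neural net distance* (**NND**). Their main result, [1, Theorem 1], bounds the estimation error through a Rademacher complexity on all $m+n$ inputs. The obstacle in proving it is that the penalty evaluates $f$ on only $m$ of those inputs. They overcome it by introducing a second objective on the pooled sample, together with an assumption under which the MCR solution minimizes that objective too.

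We show that the second objective can be avoided. Our contributions are the following.

- We give a short, self-contained proof of [1, Theorem 1]. The only result it quotes is McDiarmid's inequality.
- The proof yields a stronger statement, Theorem 1, which omits the mixture-compatibility assumption. Example 1 shows that this assumption does not follow from the others.
- The same computation covers inexact training (Corollary 2).

### Preliminaries and Notations

We work in the sampling model of [1]. The pairs in $\mathbf D_l$ have law $\pi$ on $\mathcal X\times\mathcal Z$, the points of $\mathbf D_u$ follow the $x$-marginal of $\pi$, and all $m+n$ observations are independent. We write $\mu g$ for the integral of $g$ against $\mu$. All functions and suprema are taken to be measurable.

For a predictor $f:\mathcal X\to\mathcal Z$, let $\pi^f$ be the law of $(x,f(x))$. Let $\pi_l$ be the empirical measure of $\mathbf D_l$. The empirical measures of the points $(x_i,f(x_i))$ over $i\le n$, over $i>n$, and over all $i$ are $\pi_l^f$, $\pi_u^f$, and $\pi_{ul}^f$, respectively. Thus

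$$
\pi_{ul}^f=(1-q)\,\pi_l^f+q\,\pi_u^f,\qquad q:=\frac{m}{m+n}. \tag{1}
$$

The empirical Rademacher complexity of a class $\mathcal A$ on points $y_1,\dots,y_k$ is

$$
\hat{\mathfrak R}_k(\mathcal A):=\mathbb E_\sigma\sup_{a\in\mathcal A}\frac1k\sum_{i=1}^k\sigma_i a(y_i),
$$

where the $\sigma_i$ are independent uniform signs. For our data, the subscript $n$ refers to $\mathbf D_l$ and the subscript $m+n$ to the pooled inputs.

## II. Imputation with a Neural Net Distance Penalty

### A. Training without Regularization

Fix a class $\mathcal F$ of predictors, and let $\mathcal L^f$ be the real-valued loss incurred by $f$. Supervised training returns

$$
f_l^*\in\arg\min_{f\in\mathcal F}\ \pi_l\mathcal L^f. \tag{2}
$$

### B. Training with MCR

A class $\mathcal G_{nn}$ of networks $g:\mathcal X\times\mathcal Z\to\mathbb R$ defines the NND

$$
d(\mu,\nu):=\sup_{g\in\mathcal G_{nn}}|\mu g-\nu g|,
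$$

which is a seminorm of the signed measure $\mu-\nu$. Given a weight $\lambda_d>0$, MCR training returns

$$
f_u^*\in\arg\min_{f\in\mathcal F}\ \big\{\pi_l\mathcal L^f+\lambda_d\,d(\pi_l,\pi_u^f)\big\}. \tag{3}
$$

We call $d(\pi_l,\pi_u^f)$ the *penalty* of $f$.

## III. Literature Review

**I) Measure Consistency Regularization:** Imputed and observed data have been matched adversarially [2] and by optimal transport [3]. The formulation (3) and the theorem we reprove are due to [1], which contains the only earlier proof known to us. That proof splits the estimation error into three differences. A lemma, proved by contradiction from mixture compatibility, then shows that $f_u^*$ minimizes $d(\pi_l,\pi_{ul}^f)$. Finally, the middle difference is split into three more around an auxiliary minimizer. We need neither the lemma nor the two decompositions. We do retain from [1] the use of (1) to extract the factor $q$, which appears there in the lemma and in the analysis of inexact training.

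**II) Neural Net Distance:** The NND was introduced in [4]. Comparing an empirical minimizer with an arbitrary competitor through the triangle inequality is standard in the theory of generative adversarial networks; see [5] and especially [6, Lemma 5]. We use the same comparison. Applied directly to the penalty, however, it gives a complexity on $m$ points, whereas the theorem calls for $m+n$.

**III) Rademacher Complexity:** Bounds by symmetrization are classical [7], [8]. The device of applying McDiarmid's inequality [9] once, to the deviation minus its Rademacher estimate, is taken from [10]. It is also classical that adding independent centered terms can only increase an expected supremum [11]. Our Lemma 3 combines these known facts. The new point is that this lemma, applied to the indices of $\mathbf D_u$, replaces the mixture-compatibility argument.

## IV. Finite-Sample Estimation-Error Analysis

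As in [1], the risk of a predictor is $R(f):=d(\pi,\pi^f)$. Its estimation error is $R(f)-R^*$, where $R^*:=\inf_{f\in\mathcal F}R(f)$.

### A. Ideal Regime

Here (2) and (3) are solved exactly. Let $\mathcal F^*:=\{f\in\mathcal F: f(x_i)=z_i\text{ for all }i\le n\}$ be the set of interpolating predictors.

**Assumption 1.** The space $\mathcal X\times\mathcal Z$ has Euclidean diameter at most $B_{xz}$. The class $\mathcal G_{nn}$ is closed under $g\mapsto-g$, and its members are $B_g$-Lipschitz.

**Assumption 2.** The set of minimizers in (2) is $\mathcal F^*$.

**Assumption 3.** Some member of $\mathcal F^*$ minimizes the penalty over $\mathcal F$.

Each of these is implied by the assumption with the same number in [1]. That paper imposes two further conditions, which we omit. The first, part of its Assumption 2, is that $\mathcal F^*$ is also the set of minimizers of $d(\pi_l,\pi_l^f)$. The second, its Assumption 4, is *mixture compatibility*: some member of $\mathcal F^*$ minimizes $d(\pi_l,\pi_{ul}^f)$ over $\mathcal F$.

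**Theorem 1.** *Let Assumption 1 hold and fix $\delta\in(0,1)$. Define $\mathcal H:=\{x\mapsto g(x,f(x)):g\in\mathcal G_{nn},\,f\in\mathcal F\}$ and*

$$
\Delta:=3B_gB_{xz}\sqrt{2\ln\delta^{-1}},\qquad r_k(\mathcal A):=2\hat{\mathfrak R}_k(\mathcal A)+\frac{\Delta}{2\sqrt k}.
$$

*There is an event of probability at least $1-4\delta$ on which, whenever the sample satisfies Assumptions 2 and 3, all solutions $f_l^*$ of (2) and $f_u^*$ of (3) obey the following bounds.*

*1) For $f=f_l^*$ and for $f=f_u^*$,*

$$
R(f)\le r_n(\mathcal G_{nn})+r_n(\mathcal H). \tag{4}
$$

*2) For the MCR solution,*

$$
R(f_u^*)\le qR^*+(1+q)\,r_n(\mathcal G_{nn})+2r_{m+n}(\mathcal H). \tag{5}
$$

*3) In particular,*

$$
R(f_l^*)-R^*\le4\hat{\mathfrak R}_n(\mathcal G_{nn})+2\hat{\mathfrak R}_n(\mathcal H)+\frac{3\Delta}{2\sqrt n}, \tag{6}
$$

$$
\begin{aligned}
R(f_u^*)-R^*\le{}&4\hat{\mathfrak R}_n(\mathcal G_{nn})+\frac{\Delta}{\sqrt n}\\
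&+\min\Big\{2\hat{\mathfrak R}_n(\mathcal H)+\frac{\Delta}{2\sqrt n},\ 4\hat{\mathfrak R}_{m+n}(\mathcal H)+\frac{\Delta}{\sqrt{m+n}}\Big\}.
\end{aligned} \tag{7}
$$

Inequalities (6) and (7) are exactly the conclusions of [1, Theorem 1], which asserts them with probability $1-6\delta$ under the two additional conditions.

The complete proof is in the Appendix, and its mechanism is as follows. For an interpolating predictor, the distance from $\pi_l$ to the pooled measure is $q$ times the penalty. The sampling error of the penalty therefore enters with the factor $q$, which turns $\frac1m\sum_{i>n}$ into $\frac1{m+n}\sum_{i>n}$. The result is a centered average over the pooled sample with some terms deleted, and deleting terms does not harm the Rademacher bound. This is why $m+n$ appears, although no objective on the pooled sample is minimized.

The next example shows that omitting mixture compatibility enlarges the scope of the theorem.

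**Example 1.** Let $x$ be uniform on $\mathcal X=\{0,1\}$, with $z=x$, $\mathcal Z=[-1,1]$, squared loss, and $m=1$. Take $\mathcal G_{nn}=\{(x,z)\mapsto\pm z\}$ and $\mathcal F=\{f_0,f_1\}$, where $f_0(x)=x$, $f_1(0)=-1/n$, and $f_1(1)=1$. Let $s$ be the fraction of zeros among $x_1,\dots,x_n$.

The predictor $f_0$ always interpolates, and $d(\pi_l,\pi_l^{f_1})=s/n$ vanishes exactly when $f_1$ interpolates. The penalties of $(f_0,f_1)$ are $(s,s)$ if $x_{n+1}=1$, and $(1-s,\,1-s+1/n)$ otherwise. Hence Assumptions 1–3 of [1] hold for every sample.

If $x_{n+1}=1$ and $s>0$, however, then only $f_0$ interpolates, while

$$
d(\pi_l,\pi_{ul}^{f_1})=0<\frac{s}{n+1}=d(\pi_l,\pi_{ul}^{f_0}).
$$

Mixture compatibility thus fails on an event of probability $(1-2^{-n})/2$.

### B. Non-ideal Regime

A trained predictor may neither interpolate nor minimize the penalty. Following [1], we measure the second defect by

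$$
\epsilon_d(f):=d(\pi_l,\pi_u^f)-\xi,\qquad \xi:=\inf_{f'\in\mathcal F}d(\pi_l,\pi_u^{f'}).
$$

Each defect adds one term to (5).

**Corollary 2.** *Under Assumption 1 alone, on the event of Theorem 1, every $f\in\mathcal F$ satisfies*

$$
R(f)\le qR^*+(1+q)\,r_n(\mathcal G_{nn})+2r_{m+n}(\mathcal H)+(1-q)\,d(\pi_l,\pi_l^f)+q\,\epsilon_d(f).
$$

The corresponding bound in [1, Theorem 2] retains $\xi$ as a separate term. Corollary 2 replaces it by approximation and sampling errors, which is possible because the two datasets share their $x$-marginal.

## V. Conclusion

The estimation-error bound for MCR follows directly from interpolation and optimality for the penalty. The pooled sample size arises from the weight $m/(m+n)$ that the penalty carries in the analysis, so mixture compatibility is not needed. As in [1], these results are upper bounds, and they do not assert that MCR has a smaller realized error than supervised training.

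## Appendix: Omitted Proofs

### Proof of Theorem 1

We use McDiarmid's inequality [9] in the following form. If $W$ is a function of $k$ independent variables, and changing any one of them changes $W$ by at most $c$, then $W\le\mathbb EW+c\sqrt{(k/2)\ln\delta^{-1}}$ with probability at least $1-\delta$.

**Lemma 3.** *Let $y_1,\dots,y_k$ be i.i.d. with law $P$. Suppose that $|a(y)-a(y')|\le B:=B_gB_{xz}$ for all $a\in\mathcal A$ and all $y,y'$. For each fixed $I\subseteq\{1,\dots,k\}$, with probability at least $1-\delta$,*

$$
\Phi:=\sup_{a\in\mathcal A}\frac1k\sum_{i\in I}\big(Pa-a(y_i)\big)\le r_k(\mathcal A).
$$

**Proof of Lemma 3:** Let $(y_i')$ be an independent copy of the sample. Given $(y_j)_{j\in I}$, the conditional mean of $a(y_i')-a(y_i)$ is $Pa-a(y_i)$ for $i\in I$, and $0$ otherwise. Jensen's inequality, followed by a random swap within each pair $(y_i,y_i')$, gives

$$
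\mathbb E\Phi\le\mathbb E\sup_a\frac1k\sum_{i=1}^k\big(a(y_i')-a(y_i)\big)=\mathbb E\sup_a\frac1k\sum_{i=1}^k\sigma_i\big(a(y_i')-a(y_i)\big)\le2\,\mathbb E\hat{\mathfrak R}_k(\mathcal A).
$$

Changing one $y_i$ changes each of $\Phi$ and $\hat{\mathfrak R}_k(\mathcal A)$ by at most $B/k$. (If the complexity is infinite for one sample, it is infinite for all, and the claim is trivial.) Thus $W=\Phi-2\hat{\mathfrak R}_k(\mathcal A)$ has $\mathbb EW\le0$, and McDiarmid's inequality with $c=3B/k$ gives $W\le\Delta/(2\sqrt k)$ with probability at least $1-\delta$. ∎

By Assumption 1, the lemma applies to $\mathcal G_{nn}$ and $\mathcal H$, and the absolute value in the definition of $d$ may be dropped. Hence, with probability at least $1-4\delta$, simultaneously for all $f\in\mathcal F$,

$$
\begin{aligned}
d(\pi,\pi_l)&\le r_n(\mathcal G_{nn}), &\qquad d(\pi^f,\pi_l^f)&\le r_n(\mathcal H),\\
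d(\pi^f,\pi_{ul}^f)&\le r_{m+n}(\mathcal H), &\qquad q\,d(\pi^f,\pi_u^f)&\le r_{m+n}(\mathcal H).
\end{aligned} \tag{8}
$$

The first three bounds use $I=\{1,\dots,k\}$. The last uses $k=m+n$ and $I=\{n+1,\dots,n+m\}$. The rest of the proof is deterministic on this event.

By Assumptions 2 and 3, a single predictor minimizes both summands of (3). Every minimizer of the sum must then do the same. So $f_u^*$ minimizes the penalty, and both $f_u^*$ and $f_l^*$ lie in $\mathcal F^*$.

*Part 1.* Every $f\in\mathcal F^*$ has $\pi_l^f=\pi_l$. Therefore $R(f)\le d(\pi,\pi_l)+d(\pi_l^f,\pi^f)$, and (4) follows from (8).

*Part 2.* Write $\hat f=f_u^*$. Since $\pi_l^{\hat f}=\pi_l$, Eq. (1) gives the identity

$$
\pi-\pi^{\hat f}=(\pi-\pi_l)+q\,(\pi_l-\pi_u^{\hat f})+(\pi_{ul}^{\hat f}-\pi^{\hat f}). \tag{9}
$$

By (8), the first and last terms have seminorms at most $r_n(\mathcal G_{nn})$ and $r_{m+n}(\mathcal H)$. The middle term has seminorm $q\xi$, where $\xi$ is the minimal penalty. For any $f\in\mathcal F$, the triangle inequality and (8) give

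$$
q\xi\le q\big[d(\pi_l,\pi)+R(f)+d(\pi^f,\pi_u^f)\big]\le q\,r_n(\mathcal G_{nn})+qR(f)+r_{m+n}(\mathcal H). \tag{10}
$$

Adding the three bounds and taking the infimum over $f$ proves (5).

*Part 3.* We have $R^*\ge0$, $r_n(\mathcal G_{nn})\ge0$, and $q\le1$. So (4) bounds both estimation errors by $2r_n(\mathcal G_{nn})+r_n(\mathcal H)$, and (5) bounds that of $f_u^*$ by $2r_n(\mathcal G_{nn})+2r_{m+n}(\mathcal H)$. Substituting the definition of $r_k$ gives (6) and (7). ∎

### Proof of Corollary 2

For an arbitrary $\hat f\in\mathcal F$, Eq. (1) shows that (9) holds with the extra summand $(1-q)(\pi_l-\pi_l^{\hat f})$ on the right. The term $q(\pi_l-\pi_u^{\hat f})$ now has seminorm $q\xi+q\,\epsilon_d(\hat f)$. Inequalities (8) and (10) require only Assumption 1, so adding the bounds as before proves the claim. ∎
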